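\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hy}{\hat y}
\newcommand{\Var}{\mathrm{TV}}

\title{Global Convergence past the Stationary Plateaus of Wide Two-Layer Networks with Smooth Rectifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks can have plateaus of bad local minima at every width. We prove that, for smooth rectifier activations, training a wide network from a random initialization avoids them. For any finite set of distinct normalized inputs, any labels and any smooth convex loss, the mean-field gradient flow drives the loss to its infimum. Both layers are trained, without noise or regularization. Unlike the theorem of Chizat and Bach and its extensions, our result does not assume that the flow converges. It requires the tails of the initialization to be no lighter than the left tail of the activation. This covers softplus with Laplace initialization and the Gaussian-smoothed ReLU with Gaussian initialization, at every scale. For the quadratic loss and almost all labels, the weights also converge, and gradient descent on a sufficiently wide finite network reaches zero loss at a linear rate with high probability. The proof shows that stalled training keeps activating dormant neurons, and that a gradient flow has too little energy to stop all of them from growing.
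\end{abstract}

\section{Introduction}
Two facts about the training loss of a wide two-layer network point in opposite directions. Once there are as many neurons as samples, the loss has no sub-optimal valleys or basins \cite{venturi,basins}. Yet it can have sub-optimal local minima at every width \cite{suboptimal}. Ding, Li and Sun \cite{plateau}, building on Fukumizu and Amari \cite{fukumizu}, describe a geometry in which both facts hold. Splitting a neuron at a local minimum of a narrow network produces an affine plateau of stationary points. If the inner Hessian of that neuron is definite, an open part of the plateau consists of local minima and the rest consists of saddles.

Such a plateau has an exit, but no gradient points toward it, and trajectories that enter near the local minima stay there. The landscape alone therefore does not answer the question that motivates its study: \emph{does gradient descent, started at random, reach a global minimum once the network is wide?}

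The answer is yes under the kernel scaling, where the hidden weights barely move \cite{du}. We work under the mean-field scaling, where neurons travel distances of order one, learn features and can merge onto split plateaus. Here the general answer has been conditional. Chizat and Bach \cite{chizat} proved that \emph{if} the infinite-width gradient flow converges, its limit is globally optimal. The recent extension to non-homogeneous activations \cite{petit} keeps this hypothesis. It is a substantial one, because finite-width gradient flows can diverge, and a decreasing loss does not force the residual to settle.

\paragraph{Our contributions: global convergence without a hypothesis on the trajectory.}
We consider increasing smooth versions of the ReLU, such as softplus, and inputs in convex position, such as distinct unit vectors. The number of samples is unrelated to the dimension.
\begin{itemize}
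\item If the initialization has tails no lighter than the left tail of the activation, the mean-field flow drives the loss to its infimum. This holds for \emph{all} labels and all smooth convex losses, including multiclass cross-entropy (Theorem~\ref{thm:main}).
\item For lighter tails, such as softplus with Gaussian initialization, the conclusion holds under a growth condition. The condition is within a power of $\log t$ of a bound that always holds (Theorem~\ref{thm:light}).
\item In the setting of Theorem~\ref{thm:main}, for the quadratic loss and almost all labels, the weights converge exponentially fast. Convergence of the flow is thus a conclusion. Gradient descent at large finite width converges linearly to zero loss with high probability (Theorem~\ref{thm:exp}), even on data for which bad plateaus exist at every width (Proposition~\ref{prop:trap}).
\end{itemize}

The main tool is a lower bound, valid at arbitrarily late times, on the mass of neurons that have just become active. It lets us prove Theorem~\ref{thm:main} without first identifying a limit of the weights or of the residual.

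Our constants depend on the data and are not explicit. We do not cover tanh, GELU or SiLU, and we do not remove the growth condition for softplus with Gaussian initialization.

\section{Related Works}

\paragraph{Neuron splitting and bad local minima.}
Split plateaus are studied in \cite{fukumizu,simsek,zhang,plateau}, and sub-optimal local minima of wide networks are constructed in \cite{suboptimal}. These works classify stationary points, whereas we ask whether training ends at them. For the exact ReLU with a small balanced initialization, training can fail at every width \cite{boursier}.

\paragraph{Global optimality of mean-field training.}
Chizat and Bach \cite[Theorems 3.3 and 3.5]{chizat} assume convergence in the Wasserstein distance $W_2$ and note that they could not exclude non-convergence. Wojtowytsch \cite{wojtowytsch} reduces the hypothesis, for ReLU networks, to convergence of the potential that drives the neurons. Petit, Poon and Peyr\'e \cite{petit} treat non-homogeneous activations and vector outputs, again assuming $W_2$-convergence. The idea of reaching a contradiction from a set of neurons that grows without bound comes from \cite{chizat}. There, convergence gives those neurons infinite time to grow. Here they have only a logarithmic time, so their mass must be estimated.

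\paragraph{Guarantees that do not assume convergence.}
Global convergence is known when noise is injected \cite{mei}. Without noise, Chen, Vanden-Eijnden and Bruna \cite{chen} prove a linear rate for shallow mean-field networks with fixed output weights. They allow more activations than we do and give explicit bounds, but their inputs must be linearly independent, so there can be no more samples than dimensions.

\paragraph{Tools.}
Lemma~\ref{lem:drift} is the continuous form of Pliss's lemma \cite{pliss}, also known as the rising sun argument. Lemma~\ref{lem:growth} adapts the monotonicity of the normalized margin \cite{lyu}, and its nearly homogeneous version \cite{cai}, to a single neuron. Lemma~\ref{lem:sard} follows the Sard theorem for asymptotic critical values of Kurdyka, Orro and Simon \cite{kos}. For a recent use of o-minimality on divergent gradient flows in finite dimension, see \cite{do}.

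\section{Preliminaries}
\subsection{Network Settings}
The inputs are $x_1,\dots,x_n\in\R^d$, with the bias represented by a constant coordinate. A neuron is a pair $\theta=(v,w)\in\R^q\times\R^d$, and its outputs on the sample form the vector
\[
\Phi(\theta)=\big(\sigma(w^\top x_1)v,\dots,\sigma(w^\top x_n)v\big)\in\R^{qn}.
\]
A probability measure $\mu$ on neurons has prediction $\hy(\mu)=\int\Phi\,d\mu$. A network of width $m$ is the case $\mu=\frac1m\sum_i\delta_{\theta_i}$. We write $|\cdot|$ for Euclidean and operator norms. The letters $c,C$ denote positive constants that may change from line to line.

The training loss is $L=\ell(\hy)$. Throughout, \emph{$\ell:\R^{qn}\to\R$ is convex and bounded below, and has a Lipschitz gradient}. The labels are part of $\ell$, and its infimum need not be attained. The quadratic, logistic and softmax cross-entropy losses all qualify.

\begin{assumption}[Inputs]\label{ass:x}
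For each $k$, $x_k\ne0$ and there is $e_k\in\R^d$ with $e_k^\top x_k=0$ and $e_k^\top x_j\le-1$ for all $j\neq k$.
\end{assumption}
For $x_k=(\tilde x_k,1)$, this says that the $\tilde x_k$ are distinct vertices of their convex hull. It holds for any distinct $\tilde x_k$ of equal norm, with $e_k$ a large multiple of $(\tilde x_k,-|\tilde x_k|^2)$.

\begin{assumption}[Smooth rectifier with tail exponent $\beta$]\label{ass:sigma}
The activation $\sigma$ is $C^2$, with $\sigma>0$, $\sigma'>0$ and $\inf_{z\ge0}\sigma'(z)>0$. The functions $\sigma'$, $\sigma''$ and $\sigma(z)-z\sigma'(z)$ are bounded. For some $\beta\ge1$ and all $z\le0$,
\[
\sigma(z)\le C\sigma'(z),\qquad \sigma'(z)\ge ce^{-C|z|^\beta},\qquad \sigma'(z)+|\sigma''(z)|\le Ce^{-c|z|^\beta}.
\]
\end{assumption}
Softplus, $\sigma(z)=\log(1+e^z)$, has $\beta=1$. The Gaussian-smoothed ReLU, $\sigma(z)=\E\max(z+Z,0)$ with $Z$ a centered nondegenerate Gaussian, has $\beta=2$.

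\begin{assumption}[Initialization with tail exponent $\alpha$]\label{ass:init}
The initial law $\mu_0$ satisfies $\int e^{c|\theta|}d\mu_0<\infty$ and has a density bounded below by $ce^{-C|\theta|^\alpha}$, for some $\alpha\geq 1$.
\end{assumption}
Independent Laplace coordinates give $\alpha=1$ and independent Gaussian coordinates give $\alpha=2$, whatever their means and positive variances. Assumptions~\ref{ass:x}--\ref{ass:init} are in force from now on. Assumption~\ref{ass:sigma} implies
\begin{equation}\label{eq:Phi}
|\Phi|\le C(1+|\theta|)^2,\qquad |D\Phi|+|D^2\Phi|\le C(1+|\theta|),\qquad |D\Phi(\theta)\theta-2\Phi(\theta)|\le C|\theta|.
\end{equation}

\subsection{Mean-Field Gradient Flow}
The \emph{residual} is $r=(r_1,\dots,r_n)=-\nabla\ell(\hy)$, with $r_k\in\R^q$. It defines the potential
\[
V_r(\theta)=\ip{r}{\Phi(\theta)}=\sum_{k=1}^n\ip{v}{r_k}\,\sigma(w^\top x_k).
\]
Gradient descent at width $m$ draws $\theta_1^0,\dots,\theta_m^0$ independently from $\mu_0$ and iterates
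\begin{equation}\label{eq:gd}
\theta_i^{j+1}=\theta_i^j-\eta m\nabla_{\theta_i}L=\theta_i^j+\eta\nabla V_{r^j}(\theta_i^j).
\end{equation}
The mean-field gradient flow is
\begin{equation}\label{eq:flow}
\dot\theta(t)=\nabla V_{r(t)}(\theta(t)),\qquad \theta(0)\sim\mu_0,\qquad r(t)=-\nabla\ell\big(\E\,\Phi(\theta(t))\big).
\end{equation}
The law $\mu_t$ of $\theta(t)$ is the Wasserstein gradient flow of $L$. Put $\hy(t)=\hy(\mu_t)$, $L(t)=\ell(\hy(t))$ and $M(t)=1+(\E|\theta(t)|^2)^{1/2}$. The next two propositions are standard. For completeness they are proved in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:basic}
Equation \eqref{eq:flow} has a unique solution with continuous residual on $[0,\infty)$. It satisfies $\dot L=-\E|\dot\theta|^2$, and there is $B>0$ with $|r(t)|\le B$ for all $t$. Moreover, $r$ is locally Lipschitz and
\begin{equation}\label{eq:apriori}
M(t)^2\le C(1+t),\qquad \int_0^\infty\frac{M(t)^2}{(1+t)^2}\,dt<\infty,\qquad |\dot r|\le CM\,(\E|\dot\theta|^2)^{1/2}.
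\end{equation}
\end{proposition}

\begin{proposition}\label{prop:approx}
Run \eqref{eq:gd} from a sequence of empirical measures that converges to $\mu_0$ in $W_2$, with step sizes tending to $0$. Then the prediction at step $\lfloor t/\eta\rfloor$ converges to $\hy(t)$, uniformly on bounded time intervals.
\end{proposition}

We say that a property of \eqref{eq:gd} holds \emph{for wide networks} if there are $\eta_0>0$ and events of probability tending to $1$ as $m\to\infty$ on which it holds for all $\eta\in(0,\eta_0]$. When $\mu_0$ is sub-Gaussian, we also require these probabilities to be at least $1-Ce^{-cm}$.

\section{Main Results}
Our assumptions do not remove bad plateaus from the landscape. The following example is constructed in Appendix~\ref{app:trap}.

\begin{proposition}\label{prop:trap}
Consider softplus, scalar outputs and the quadratic loss. There are nine inputs on the unit circle and a nonempty open set of labels such that, for every $m\ge2$, the loss has a split plateau containing local minima of positive loss. At every such width, randomly initialized gradient flow has positive limiting loss with positive probability.
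\end{proposition}

\subsection{Convergence for Arbitrary Labels}

\begin{theorem}\label{thm:main}
Suppose that $\alpha\le\beta$. Then
\[
\lim_{t\to\infty}L(t)=\inf\ell .
\]
Consequently, for every $\epsilon>0$ there is $T$ such that, for wide networks, gradient descent has loss at most $\inf\ell+\epsilon$ at step $\lfloor T/\eta\rfloor$.
\end{theorem}
For cross-entropy, taking $\epsilon$ small shows that wide networks classify every training sample correctly, for any assignment of classes. Only the exponents $\alpha$ and $\beta$ are compared. The initialization may be arbitrarily small, and it may put nearly all of its mass next to a bad local minimum.

\begin{theorem}\label{thm:light}
Suppose that $\alpha>\beta$. The conclusions of Theorem~\ref{thm:main} hold provided that
\[
\int_2^\infty \frac{M(t)^2(\log t)^{2\alpha/\beta-2}}{t^2}\,dt<\infty .
\]
\end{theorem}
For softplus with Gaussian initialization it suffices that $M(t)^2=O(t/\log^4t)$. By comparison, $M(t)^2=O(t)$ always holds, and the hypothesis of \cite{chizat,petit} implies $M(t)=O(1)$.

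\subsection{Exponential Convergence for Almost All Labels}
Call $\sigma$ \emph{definable} if it is definable in an o-minimal expansion of the real field with exponentiation \cite{vdd}. Both of our examples are definable, since they are built from Pfaffian functions \cite{wilkie}.

\begin{theorem}\label{thm:exp}
Let $\sigma$ be definable and $\ell(\hy)=\frac12|\hy-y|^2$. There is a closed null set $\mathcal N\subset\R^{qn}$, depending only on $\sigma$ and the inputs, with the following property. If $y\notin\mathcal N$ and $\alpha\le\beta$, then for some $\lambda>0$:
\begin{enumerate}
\item $L(t)\le e^{-\lambda t}L(0)$, and $\mu_t$ converges exponentially fast in $W_2$ to a measure of zero loss.
\item For wide networks, the iterates of gradient descent converge and $|r^j|\le(1-\eta\lambda/2)^j|r^0|$ for all $j\ge0$.
\end{enumerate}
\end{theorem}
Since $\mathcal N$ is null, the theorem applies to almost all of the labels in Proposition~\ref{prop:trap}. Table~\ref{tab} collects the main examples.

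\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Activation & Initialization & Hypothesis on the flow & Result\\
\midrule
Softplus & Laplace, any scale & none & Theorems~\ref{thm:main}, \ref{thm:exp}\\
Gaussian-smoothed ReLU & Gaussian, any scale & none & Theorems~\ref{thm:main}, \ref{thm:exp}\\
Softplus & Gaussian, any scale & $M(t)^2=O(t/\log^4t)$ & Theorem~\ref{thm:light}\\
\bottomrule
\end{tabular}
\caption{Global convergence on distinct normalized inputs.}\label{tab}
\end{table}

\section{Proof Idea: A Perspective of Dormant Neurons}
Take $\alpha\le\beta$, and suppose that the loss stalls above its infimum.

\subsection{Stalled training activates dormant neurons}
By convexity, the residual of some sample $k$ has a time average bounded away from zero. Consider a neuron whose preactivations are all negative, of size $(\log T)^{1/\beta}$, with sample $k$ much closer to activation than the others. This neuron is dormant for a time of order $T$, and it responds essentially to $r_k$ alone. The residual gradually pulls it into the active region. Following such neurons backward in time, we show that their mass is at least $T^{-C}$.

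\subsection{Stopping their growth costs too much energy}
Once active, the neuron is almost $2$-homogeneous, and it grows exponentially for as long as the residual stays nearly constant. Growth for a time $C'\log T$ would violate $M(T)^2=O(T)$. So the residual must move by a fixed amount in a positive fraction of all windows of that length. Its total variation up to time $T$ is then at least $cT/\log T$, which forces $\int^\infty|\dot r|\,dt/t=\infty$. But \eqref{eq:apriori} and the energy identity show that this integral is finite.

\section{Proof of Theorems}
\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:light}}\label{sec:main}
Put $\nu=\max\{1,\alpha/\beta\}$.

\begin{definition}
A time $t_0>0$ is \emph{$\gamma$-persistent} if there are an index $k$ and a unit vector $b\in\R^q$ such that
\begin{equation}\label{eq:persist}
\int_t^{t_0}\ip{b}{r_k(\tau)}\,d\tau\ge\gamma(t_0-t)\qquad\text{for all }t\in[0,t_0].
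\end{equation}
\end{definition}
We use three lemmas, proved in Appendices~\ref{app:drift}--\ref{app:growth}. The second is the central estimate.

\begin{lemma}\label{lem:drift}
If $\lim_tL(t)>\inf\ell$, there is $\gamma\in(0,B]$ such that, for all large $T$, the interval $(0,T]$ contains a set of $\gamma$-persistent times of measure at least $\gamma T/B$.
\end{lemma}

\begin{lemma}\label{lem:reservoir}
For every $\gamma\in(0,B]$ there are $\rho,C_0>0$ such that the following holds for all large $T$ and all $\gamma$-persistent $t_0\le T$. With probability at least $\exp(-C_0(\log T)^\nu)$ over $\theta(0)\sim\mu_0$,
\[
|\theta(t_0)|\ge\tfrac12(\log T)^{1/\beta}\qquad\text{and}\qquad V_{r(t_0)}(\theta(t_0))\ge\rho\,|\theta(t_0)|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:growth}
For every $\rho>0$ there are $\delta,A>0$ with the following property. If a trajectory of \eqref{eq:flow} satisfies $|\theta(t_0)|\ge A$ and $V_{r(t_0)}(\theta(t_0))\ge\rho|\theta(t_0)|^2$, and if $\int_{t_0}^{t_0+W}|\dot r|\le\delta$, then $|\theta(t_0+W)|\ge e^{\rho W/2}$.
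\end{lemma}

Suppose that $\lim_tL(t)>\inf\ell$. Take $\gamma$ from Lemma~\ref{lem:drift}, then $\rho,C_0$ from Lemma~\ref{lem:reservoir}, and then $\delta$ from Lemma~\ref{lem:growth}. Write $\Var(T)=\int_0^T|\dot r|$.

\paragraph{Step 1: A lower bound on the variation.}
Let $T$ be large and $W=(C_0+2)\rho^{-1}(\log T)^\nu\le T$. If some $\gamma$-persistent $t_0\le T$ had $\int_{t_0}^{t_0+W}|\dot r|\le\delta$, Lemmas~\ref{lem:reservoir} and~\ref{lem:growth} would give
\[
M(t_0+W)^2\ge\exp\big(-C_0(\log T)^\nu+\rho W\big)\ge T^2,
\]
contrary to \eqref{eq:apriori}. Hence $\int_{t_0}^{t_0+W}|\dot r|>\delta$ for every such $t_0$. Integrating over the set in Lemma~\ref{lem:drift} yields $W\cdot\Var(2T)\ge\delta\gamma T/B$. Thus $\Var(T)\ge cT/(\log T)^\nu$ for all large $T$, and
\begin{equation}\label{eq:diverge}
\int_2^\infty\Var(T)\,\frac{(\log T)^{\nu-1}}{T^2}\,dT=\infty .
\end{equation}

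\paragraph{Step 2: An upper bound on the variation.}
By Fubini's theorem, \eqref{eq:apriori} and the Cauchy--Schwarz inequality, the integral in \eqref{eq:diverge} is at most
\[
C+C\int_2^\infty|\dot r|\frac{(\log t)^{\nu-1}}{t}\,dt
\le C+C\Big(\int_0^\infty\E|\dot\theta|^2dt\Big)^{1/2}\Big(\int_2^\infty\frac{M^2(\log t)^{2\nu-2}}{t^2}\,dt\Big)^{1/2}.
\]
The first integral on the right is at most $L(0)-\inf\ell$. The second is finite by \eqref{eq:apriori} when $\nu=1$, and by hypothesis in Theorem~\ref{thm:light}. This contradicts \eqref{eq:diverge}, so $L(t)\to\inf\ell$.

\paragraph{Step 3: Finite width.}
Choose $T$ with $L(T)<\inf\ell+\epsilon$. By Proposition~\ref{prop:approx}, the same inequality holds at step $\lfloor T/\eta\rfloor$ whenever $\eta$ is small and the initial empirical measure lies in a suitable $W_2$-neighborhood of $\mu_0$.

Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments \cite[Theorem 6.9]{villani}. So this neighborhood contains a set defined by finitely many conditions $|\int g\,d\mu-\int g\,d\mu_0|<c$, where $g$ is bounded and continuous or $g=|\theta|^2$. By the law of large numbers, they hold with probability tending to $1$. If $\mu_0$ is sub-Gaussian, Chernoff's bound gives probability at least $1-Ce^{-cm}$. This completes the proof.

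\subsection{Proof of Theorem~\ref{thm:exp}}
Now $r=y-\hy$. For a measure $\mu$ with finite second moment, put
\[
K(\mu)=\int D\Phi\,D\Phi^\top d\mu,\qquad \mathcal E(\mu,u)=u^\top K(\mu)u=\int|\nabla V_u|^2d\mu,
\]
and $M(\mu)=1+(\int|\theta|^2d\mu)^{1/2}$. Along the flow, $\dot r=-K(\mu_t)r$. The next two lemmas are proved in Appendices~\ref{app:sard} and~\ref{app:kernel}.

\begin{lemma}\label{lem:sard}
Let $\sigma$ be definable. There is a closed null set $\mathcal N$ containing every limit of predictions $\hy(\mu^l)$ for which there are unit vectors $u^l$ with
\[
M(\mu^l)\log\big(1+M(\mu^l)\big)\,\mathcal E(\mu^l,u^l)^{1/2}\to0 .
\]
\end{lemma}

The \emph{accumulated residual} is $\int_0^t|r|$ for the flow and $\eta\sum_{i<j}|r^i|$ for gradient descent.

\begin{lemma}\label{lem:kernel}
For every $\bar S>0$ there are open balls $U_1,\dots,U_n$ and $c_0>0$ with the following property. For the flow or gradient descent started from any measure $\mu$, we have $K\succeq c_0\min_k\mu(U_k)\,I$ as long as the accumulated residual is at most $\bar S$.
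\end{lemma}

\paragraph{Step 1: The accumulated residual is finite.}
Let $y\notin\mathcal N$, and suppose that $S=\int_0^\infty|r|$ is infinite. Then $r$ never vanishes, and we can use $s=\int_0^t|r|$ as time. With $u=r/|r|$ and $\mathcal E=\mathcal E(\mu_t,u)$,
\[
\E\Big|\frac{d\theta}{ds}\Big|^2=\mathcal E=-\frac{d|r|}{ds}.
\]
So $\int_0^\infty\mathcal E\,ds<\infty$ and $M\le M(0)+\int_0^s\mathcal E^{1/2}\le C\sqrt{1+s}$. Hardy's inequality and the Cauchy--Schwarz inequality give $\int_0^\infty M\mathcal E^{1/2}\,ds/(1+s)<\infty$. Hence $M\mathcal E^{1/2}\log s\to0$ along some sequence $s\to\infty$. Since $\hy\to y$ by Theorem~\ref{thm:main}, Lemma~\ref{lem:sard} gives $y\in\mathcal N$, a contradiction. Therefore $S<\infty$.

\paragraph{Step 2: The flow.}
Apply Lemma~\ref{lem:kernel} with $\bar S=S+2$, and set $\lambda=\frac12c_0\min_k\mu_0(U_k)>0$. Then $|r(t)|\le e^{-\lambda t}|r(0)|$. From $|\dot\theta|\le C|r|(1+|\theta|)$ we get $|\dot\theta(t)|\le Ce^{-\lambda t}(1+|\theta(0)|)$. So $\theta(t)$ converges exponentially fast in $L^2$, which proves the first claim.

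\paragraph{Step 3: Gradient descent.}
As in Step 3 of Section~\ref{sec:main}, it suffices to take initial empirical measures $\mu^l\to\mu_0$ in $W_2$ and step sizes $\eta=\eta_l\to0$, and to prove the second claim for all large $l$.

Consider a step $j$ at which the accumulated residual is at most $\bar S$. Every neuron then satisfies $1+|\theta^j|\le C(1+|\theta^0|)$, so $|r^j|\le C$. For large $l$ we have $\mu^l(U_k)\ge\mu_0(U_k)/2$, and therefore $\lambda I\preceq K\preceq CI$.

A neuron moves by $|\Delta|\le C\eta|r^j|(1+|\theta^0|)$ in this step. Since $\sigma'$ is bounded and Lipschitz, $D\Phi$ changes by at most $C|\Delta|+C|v|\min\{1,|\Delta|\}$ along the way. Thus
\[
|r^{j+1}-(I-\eta K)r^j|\le C\eta|r^j|\int(1+|\theta|)^2\min\{1,\eta(1+|\theta|)\}\,d\mu^l .
\]
The integral tends to $0$, because $|\theta|^2$ is uniformly integrable under the $\mu^l$. So for large $l$, at every such step,
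\begin{equation}\label{eq:contract}
|r^{j+1}|\le(1-\eta\lambda/2)|r^j| .
\end{equation}

Choose $T$ with $|r(T)|\le\lambda/4$, and let $J=\lfloor T/\eta\rfloor$. By Proposition~\ref{prop:approx}, for large $l$ the accumulated residual at step $J$ is at most $S+1$, and $|r^J|\le\lambda/2$. By induction with \eqref{eq:contract}, the accumulated residual never exceeds $S+1+2|r^J|/\lambda\le\bar S$. Hence \eqref{eq:contract} holds for all $j$, and the steps of each neuron are summable. This completes the proof.

\begin{thebibliography}{99}\small
\bibitem{venturi} L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{basins} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{suboptimal} T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
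\bibitem{plateau} T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.
\bibitem{fukumizu} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks} 13, 2000.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{chizat} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{petit} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{simsek} B. \c{S}im\c{s}ek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. \emph{ICML}, 2021.
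\bibitem{zhang} Y. Zhang, Z. Zhang, T. Luo and Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. \emph{NeurIPS}, 2021.
\bibitem{boursier} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
\bibitem{wojtowytsch} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
\bibitem{mei} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{chen} Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.
\bibitem{pliss} V. A. Pliss. On a conjecture of Smale. \emph{Differ. Uravn.} 8, 1972.
\bibitem{lyu} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
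\bibitem{cai} Y. Cai, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. \emph{NeurIPS}, 2024.
\bibitem{kos} K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.} 56, 2000.
\bibitem{do} T. Do, A. Jentzen and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{wilkie} A. J. Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Math.} 5, 1999.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{absil} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems Control Lett.} 55, 2006.
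\end{thebibliography}

\appendix
\section{Proof of Lemmas and Propositions}

\subsection{Proof of Propositions~\ref{prop:basic} and~\ref{prop:approx}}\label{app:basic}
Since $\nabla\ell$ is Lipschitz, $|\nabla\ell|^2\le C(\ell-\inf\ell)$. Choose $B>0$ such that $|\nabla\ell|\le B$ on $\{\ell\le L(0)\}$. We first study the truncated dynamics, in which the residual is projected onto the ball of radius $B+1$.

Fix $T$. For any continuous path $r$ in that ball, \eqref{eq:Phi} shows that $\dot\theta=\nabla V_{r(t)}(\theta)$ has a unique solution on $[0,T]$, with $1+|\theta(t)|\le C_T(1+|\theta(0)|)$. If two paths $r,\tilde r$ agree up to time $t_1$, Gr\"onwall's inequality gives, for $t_1\le t\le t_1+h$,
\[
|\Phi(\theta(t))-\Phi(\tilde\theta(t))|\le C_T(1+|\theta(0)|)^2e^{C_Th(1+|\theta(0)|)}\int_{t_1}^t|r-\tilde r| .
\]
For small $h$, the prefactor is integrable by Assumption~\ref{ass:init}. The map from $r$ to the resulting truncated residual is therefore a contraction on intervals of a fixed small length. This gives existence and uniqueness for the truncated flow. Its velocity is a nonnegative multiple of the untruncated velocity, so $L$ is nonincreasing. Hence $|r|\le B$ and the truncation is never active.

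Differentiating under the expectation gives $\dot L=-\E|\dot\theta|^2$ and the last bound in \eqref{eq:apriori}. So $g=(\E|\dot\theta|^2)^{1/2}$ lies in $L^2(0,\infty)$, and $M(t)\le M(0)+\int_0^tg$. The first two bounds follow from the Cauchy--Schwarz inequality and Hardy's inequality $\int_0^\infty(t^{-1}\int_0^tg)^2dt\le4\int_0^\infty g^2$.

For Proposition~\ref{prop:approx}, run truncated gradient descent and interpolate each neuron linearly in time. The same growth bound holds, so the predictions are uniformly bounded and uniformly Lipschitz on $[0,T]$. Take a uniformly convergent subsequence. Along it, the Euler trajectories converge, locally uniformly in the initial point, to the trajectories driven by the limiting truncated residual. Since $|\theta(0)|^2$ is uniformly integrable, we can pass to the limit in $\hy=\int\Phi\,d\mu$. The limit solves the truncated mean-field equation, so it equals $\hy(t)$. Thus the whole sequence converges, and the truncation is eventually inactive on $[0,T]$.

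\subsection{Proof of Proposition~\ref{prop:trap}}\label{app:trap}
For softplus, the functions $\sigma,\sigma',z\sigma',\sigma'',z\sigma'',z^2\sigma''$ are linearly independent on $(-1,1)$. Indeed, a relation $c_1\sigma+c_2\sigma'+c_3z\sigma'+P(z)\sigma''=0$, with $P$ a polynomial, extends to $\R$ by analyticity. Letting $z\to\infty$ gives $c_2=0$ and $c_3=-c_1$. Since $(\sigma-z\sigma')/\sigma''=1+|z|+o(1)$ as $z\to\pm\infty$, we get $c_1=0$ and $P=0$.

On the circle $z^2+s^2=1$, these six functions together with $s\sigma',s\sigma'',sz\sigma''$ are independent, by parity in $s$. So there are nine inputs $x_k=(z_k,s_k,1)$ at which their evaluation matrix is invertible. Choose $r\in\R^9$ with
\[
\sum_kr_k\sigma''(z_k)=-2,\qquad \sum_kr_kz_k^2\sigma''(z_k)=-1,
\]
and orthogonal to the other seven functions. At $w^*=(1,0,0)$, the function $F(w)=\sum_kr_k\sigma(w^\top x_k)$ then has $F=0$, $\nabla F=0$ and $\nabla^2F=-\mathrm{diag}(1,1,2)$.

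Set $y=\Phi(1,w^*)+r$. The one-neuron network is stationary at $(1,w^*)$, with positive loss. Its inner Hessian, in the sense of \cite{plateau}, is $-\nabla^2F(w^*)\succ0$. Its full Hessian $D\Phi^\top D\Phi+\mathrm{diag}(0,1,1,2)$ is positive definite as well. By the implicit function theorem, such a stationary point persists for all nearby $y$.

By \cite[Theorem 1]{plateau}, splitting a local minimum with positive definite inner Hessian, using positive coefficients, gives a local minimum of the wider network. A local minimum of an analytic function is Lyapunov stable for its gradient flow \cite{absil}. So trajectories from an open set of initializations never go below its loss, and this set has positive probability.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Choose $p\in\R^{qn}$ and $\Delta>0$ with $\ell(p)\le L(t)-\Delta$ for all $t$. Convexity gives $\ip{r}{p}\ge\Delta+\ip{r}{\hy}$. Since $V_r$ is linear in $v$, we have $\frac{d}{dt}\frac12\E|v|^2=\E V_r(\theta)=\ip{r}{\hy}$. Therefore
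\[
\int_0^T\ip{r}{p}\,dt\ge\Delta T-\tfrac12\E|v(0)|^2 .
\]
So there is $\gamma\in(0,B]$ such that, for each large $T$, some $k$ and some unit vector $b$ satisfy $\int_0^T\ip{b}{r_k}\ge2\gamma T$.

Let $\phi(t)=\int_0^t\ip{b}{r_k}-\gamma t$ and $\phi^*(t)=\max_{[0,t]}\phi$. The function $\phi^*$ is $B$-Lipschitz, is locally constant where $\phi<\phi^*$, and increases by at least $\gamma T$ on $[0,T]$. Hence $\{t\in(0,T]:\phi(t)=\phi^*(t)\}$ has measure at least $\gamma T/B$. Each of its points satisfies \eqref{eq:persist}.

\subsection{Proof of Lemma~\ref{lem:reservoir}}\label{app:reservoir}
Let $k$ and $b$ satisfy \eqref{eq:persist}. Put $H=(\log T)^{1/\beta}$ and $\kappa=|x_k|^2$. Decompose the hidden weight as $w=zx_k/\kappa+w_\perp$, where $z=w^\top x_k$. Define the increasing bijection
\[
Y:\R\to\R,\qquad Y(z)=\int_0^z\frac{d\zeta}{\sigma'(\zeta)} .
\]
By the upper tail bound on $\sigma'$, we can fix $K_1\ge1$ such that $Y(-K_1H)\le-T^2$ for large $T$. Constants $\epsilon\in(0,1/2]$ and $K_2$, independent of $T$, $t_0$, $k$ and $b$, are chosen below. Let $U$ be the open unit ball centered at
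\[
\big(Hb,\ \epsilon Hx_k/\kappa+K_2He_k\big).
\]
We follow backward in time an arbitrary trajectory with $\theta(t_0)\in U$, and claim that on all of $[0,t_0]$
\begin{equation}\label{eq:box}
|v-Hb|\le\frac{\gamma H}{2B},\qquad -K_1H\le z\le2\epsilon H,\qquad |w_\perp-K_2He_k|\le2 .
\end{equation}
For large $T$ these inequalities are strict at $t_0$. It is enough to show that, if they hold on $[t_1,t_0]$, they are strict there.

\paragraph{Step 1: The other samples are negligible.}
Under \eqref{eq:box} we have $|v|\le2H$. For $j\ne k$, Assumption~\ref{ass:x} gives
\[
w^\top x_j\le CK_1H-K_2H+C\le-K_2H/2
\]
if $K_2$ is large. Also $\sigma'(z)\ge cT^{-CK_1^\beta}$. By Assumption~\ref{ass:sigma}, we can fix $K_2$ so large that, for large $T$,
\begin{equation}\label{eq:others}
(\sigma+\sigma'+|\sigma''|)(w^\top x_j)\le T^{-2}\sigma'(z)\qquad(j\ne k).
\end{equation}
The equations of the neuron on $[t_1,t_0]$ become
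\begin{equation}\label{eq:reduced}
\frac{\dot z}{\sigma'(z)}=\kappa\ip{v}{r_k}+O(HT^{-2}),\qquad \dot v=\sigma(z)r_k+O(T^{-2}),\qquad \dot w_\perp=O(HT^{-2}).
\end{equation}
Since $t_0\le T$, the third inequality in \eqref{eq:box} is strict.

\paragraph{Step 2: The preactivation.}
Write $Y_t=Y(z(t))$. By \eqref{eq:box}, $\ip{v}{r_k}\ge H\ip{b}{r_k}-\gamma H/2$. Integrating the first equation in \eqref{eq:reduced} and using \eqref{eq:persist}, we obtain
\begin{equation}\label{eq:Y}
c_1H(t_0-t)\le Y_{t_0}-Y_t\le3\kappa BH(t_0-t),\qquad t\in[t_1,t_0],
\end{equation}
with $c_1=\kappa\gamma/4$. The lower bound gives $z(t)\le z(t_0)<2\epsilon H$. Since $Y_{t_0}>0$, the upper bound gives $Y_t>-T^2$, so $z(t)>-K_1H$. The bounds on $z$ in \eqref{eq:box} are therefore strict.

\paragraph{Step 3: The output weight.}
The function $g=\sigma\circ Y^{-1}$ is positive and increasing. Using the lower bound in \eqref{eq:Y} twice,
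\begin{align*}
\int_t^{t_0}\sigma(z(\tau))\,d\tau&\le\int_t^{t_0}g\big(Y_{t_0}-c_1H(t_0-\tau)\big)\,d\tau\\
&\le\frac1{c_1H}\int_{Y_t}^{Y_{t_0}}g
=\frac1{c_1H}\int_{z(t)}^{z(t_0)}\frac{\sigma(\zeta)}{\sigma'(\zeta)}\,d\zeta .
\end{align*}
Assumption~\ref{ass:sigma} gives $\sigma(\zeta)/\sigma'(\zeta)\le C(1+\max\{\zeta,0\})$. With \eqref{eq:reduced}, it follows that
\[
|v(t)-Hb|\le C'(K_1+\epsilon^2H),
\]
where $C'$ does not depend on $\epsilon$ or $T$. Fix $\epsilon$ with $C'\epsilon^2\le\gamma/(4B)$. The first inequality in \eqref{eq:box} is then strict for large $T$. This proves \eqref{eq:box} on $[0,t_0]$.

\paragraph{Step 4: The mass.}
The flow map of $\dot\theta=\nabla V_{r(t)}(\theta)$ from time $0$ to time $t_0$ is a $C^1$ diffeomorphism. Let $U_0$ be the preimage of $U$. Along the trajectories above, \eqref{eq:others} and \eqref{eq:reduced} show that the divergence of the vector field is
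\[
\sum_j\ip{v}{r_j}\,\sigma''(w^\top x_j)|x_j|^2=\frac{d}{dt}\log\sigma'(z)+O(HT^{-2}).
\]
Its integral over $[0,t_0]$ is at most $C\log T$, because $\sigma'$ is bounded and $\sigma'(z(0))\ge T^{-C}$. By Liouville's formula, $U_0$ has Lebesgue measure at least $T^{-C}$. By \eqref{eq:box}, it lies in a ball of radius $CH$ about the origin. Assumption~\ref{ass:init} now gives
\[
\mu_0(U_0)\ge cT^{-C}e^{-CH^\alpha}\ge\exp\big(-C_0(\log T)^\nu\big).
\]

\paragraph{Step 5: The potential.}
Letting $t\uparrow t_0$ in \eqref{eq:persist} gives $\ip{b}{r_k(t_0)}\ge\gamma$. Also $\sigma(z)\ge cz$ for $z\ge0$. So every $\theta\in U$ satisfies $H/2\le|\theta|\le CH$ and
\[
V_{r(t_0)}(\theta)\ge(\gamma H-B)\,\sigma(\epsilon H-|x_k|)-O(HT^{-2})\ge cH^2\ge\rho|\theta|^2
\]
for a constant $\rho>0$. This completes the proof.

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
Along the trajectory, write $V=V_{r(t)}(\theta)$, $P=\ip{\theta}{\nabla V}$ and $Q=V/|\theta|^2$. For $|\theta|\ge1$, \eqref{eq:Phi} gives $|P|\le C|\theta|^2$ and $|P-2V|\le C|\theta|$. Hence
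\[
\frac{d}{dt}\log|\theta|=\frac{P}{|\theta|^2}\ge2Q-\frac C{|\theta|}.
\]
Using $|\nabla V|^2\ge P^2/|\theta|^2$, we also have
\[
\dot Q=\frac{|\nabla V|^2+\ip{\dot r}{\Phi}}{|\theta|^2}-\frac{2VP}{|\theta|^4}\ge\frac{P(P-2V)}{|\theta|^4}-C|\dot r|\ge-\frac C{|\theta|}-C|\dot r| .
\]
Let $A\ge2$ be large. As long as $Q\ge\rho/2$ and $|\theta|\ge A/2$, the first inequality gives $|\theta(t)|\ge Ae^{\rho(t-t_0)/2}$. The second then gives $Q(t)\ge\rho-2C/(\rho A)-C\delta$ for $t\le t_0+W$. This exceeds $\rho/2$ if $A$ is large and $\delta$ is small. So both conditions persist up to time $t_0+W$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lem:sard}}\label{app:sard}
We use the monotonicity theorem, definable choice and $C^1$ cell decomposition \cite{vdd}. In particular, the closure of a definable set with empty interior is null.

\paragraph{Step 1: Reduction to a bounded domain.}
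Let $N=qn+3$. Let $\Xi$ be the bounded open set of tuples $\xi=(\zeta_i,\chi_i)_{i\le N}$ with $\zeta_i\in\R^{q+d}$, $|\zeta_i|<1$ and $-2<\chi_i<1$. For $R\ge2$ set
\[
a_i=R^{\chi_i}-R^{-2},\qquad\theta_i=R\zeta_i/a_i,\qquad G_R(\xi)=\sum_{i=1}^Na_i^2\,\Phi(\theta_i).
\]
This map is $C^1$ in $\xi$ and definable in $(R,\xi)$. Let $\mathcal N_0$ be the definable set of $p\in\R^{qn}$ such that
\begin{equation}\label{eq:N0}
\liminf_{R\to\infty}\ \inf_{\xi\in\Xi,\,|u|=1}\Big(|G_R(\xi)-p|+|\nabla_\xi\ip{u}{G_R(\xi)}|\Big)=0 .
\end{equation}
We show that $\mathcal N_0$ contains the limits in the lemma.

Fix $\mu$, a unit vector $u$ and $R\ge\max\{2,M(\mu)\}$, and write $\mathcal E=\mathcal E(\mu,u)$. By Carath\'eodory's theorem, some probability measure $\sum_{i\le N}a_i^2\delta_{\theta_i}$ gives $\Phi$, $|\theta|^2$ and $|\nabla V_u|^2$ the same integrals as $\mu$ does. Repeating atoms if necessary, we may assume that all $a_i$ are positive. This measure corresponds to a point $\xi\in\Xi$ with $G_R(\xi)=\hy(\mu)$. At that point,
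\[
|\nabla_{\zeta_i}\ip{u}{G_R}|=Ra_i|\nabla V_u(\theta_i)|\le R\,\mathcal E^{1/2},\qquad
\partial_{\chi_i}\ip{u}{G_R}=(a_i+R^{-2})\,a_iD_i\log R,
\]
where $D_i=2V_u(\theta_i)-\ip{\theta_i}{\nabla V_u(\theta_i)}$.

We have two bounds on $D_i$. First, $|D_i|\le C|\theta_i|$ by \eqref{eq:Phi}. Second, linearity in $v$ gives $D_i=\ip{v_i}{\nabla_vV_u}-\ip{w_i}{\nabla_wV_u}$, so $|D_i|\le|\theta_i||\nabla V_u(\theta_i)|$. Since $a_i|\theta_i|\le R$, we conclude that
\[
|\nabla_\xi\ip{u}{G_R}|\le C\big(R\,\mathcal E^{1/2}+R^{-1}\big)\log R .
\]
For a sequence as in the lemma, let $R_l$ be the maximum of $M(\mu^l)$ and a sequence that tends to infinity slowly enough. The right side then tends to $0$, so $\lim_l\hy(\mu^l)\in\mathcal N_0$.

\paragraph{Step 2: Derivatives of definable limits.}
Let $f(\tau,R)$ be definable, with a finite limit $f(\tau)$ as $R\to\infty$ for each $\tau$ in an interval. We claim that $\partial_\tau f(\tau,R)\to f'(\tau)$ for all but finitely many $\tau$.

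The limit is piecewise $C^1$, so we may subtract it and assume that it is zero. Outside a finite set of $\tau$, the derivative $\partial_\tau f$ exists for large $R$ and has a limit in $[-\infty,\infty]$. Suppose that this limit is nonzero on an interval. By cell decomposition, there are $\tau_1<\tau_2$, $R_0$ and $c>0$ such that $\partial_\tau f$ has constant sign and modulus at least $c$ on $[\tau_1,\tau_2]\times[R_0,\infty)$. This contradicts $f(\tau_2,R)-f(\tau_1,R)\to0$.

\paragraph{Step 3: $\mathcal N_0$ has empty interior.}
Suppose that $\mathcal N_0$ contains a ball. By monotonicity, the lower limit in \eqref{eq:N0} is a limit. Choose definable $\xi(p,R)$ and $u(p,R)$ that attain the infimum within $1/R$. They are bounded, so they converge as $R\to\infty$. The limit $u(p)$ is a definable unit vector, hence continuous on a smaller ball with center $p_0$.

Restrict to a short segment $p=p_0+\tau u(p_0)$, on which $\ip{u(p)}{u(p_0)}\ge1/2$. By Step 2, for all but finitely many $\tau$, the derivative $\partial_\tau\xi$ stays bounded and $\partial_\tau[G_R(\xi)]\to u(p_0)$. The chain rule gives
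\[
\ip{u(p,R)}{\partial_\tau[G_R(\xi)]}=\ip{\nabla_\xi\ip{u}{G_R}}{\partial_\tau\xi}.
\]
The left side has limit at least $1/2$ and the right side tends to $0$, a contradiction. The closure $\mathcal N$ of $\mathcal N_0$ is therefore the required null set.

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Let $U_k$ be the open ball of radius $1$, and $U_k'$ the closed ball of radius $2$, centered at $(0,\,-hx_k/|x_k|^2+h'e_k)$. On $U_k'$ we have $|v|\le2$, $w^\top x_k=-h+O(1)$ and $w^\top x_j\le Ch-h'$ for $j\ne k$. Choosing first $h$ and then $h'$ large, we can ensure that on $U_k'$
\[
|D\Phi|\le1/\bar S,\qquad \sigma(w^\top x_j)\le\frac{\sigma(w^\top x_k)}{2n}\quad(j\ne k).
\]
By the first bound, a neuron that starts in $U_k$ stays in $U_k'$ while the accumulated residual is at most $\bar S$.

Given a unit vector $u$, choose $k$ maximizing $|u_k|$. On $U_k'$, the second bound gives
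\[
|\nabla_vV_u|=\Big|\sum_j\sigma(w^\top x_j)u_j\Big|\ge\frac{\sigma(w^\top x_k)}{2\sqrt n}.
\]
The right side is at least some $\sqrt{c_0}>0$ on each of the compact sets $U_k'$. Hence $u^\top Ku\ge c_0\,\mu(U_k)$, which completes the proof.

\end{document}
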